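# Avoiding Dead-Ends in Hierarchical Clustering with Cannot-Link Constraints: Algorithms and Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An agglomerative algorithm that obeys cannot-link constraints can reach a dead-end, where no join is allowed although a feasible clustering with far fewer clusters exists. Davidson and Ravi asked how one should cluster in this situation. We study the question for the maximum-diameter objective, comparing one dendrogram on $n$ points with the optimal feasible $k$-clusterings for all $k$ at once.

When the constraints form disjoint sets of mutually cannot-linked points, we give a randomized polynomial-time algorithm that never reaches a dead-end. For every feasible $k$, its dendrogram has a level with $O(k\log^2 n)$ clusters and cost at most $\beta$ times the optimum for $k$. Here $\beta=8$ in metrics of bounded doubling dimension and $\beta=O(\log n)$ in general metrics. The factor $\log^2 n$ is necessary for every $\beta$, even on the line. If dead-ends are tolerated, the best factor is $\Theta(\log n)$, and this extends to chordal constraint graphs. For arbitrary cannot-link constraints, with no limit on running time, the two factors become $\Theta(n^{1/2})$ and $\Theta(n^{1/3})$. In general metrics, any polylogarithmic factor forces $\beta=\Omega(\log n/\log\log n)$. For disjoint sets we also obtain polylogarithmic guarantees for $k$-median and $k$-means.

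## 1 Introduction and motivation

A dendrogram lets a user choose the number of clusters after the data have been clustered. Constraints let a user state what is already known about the data. A **must-link** (ML) constraint keeps two points together, and a **cannot-link** (CL) constraint keeps them apart [19]. CL-constraints often come in sets. For example, the faces in one photograph belong to different people, and the records in one duplicate-free database describe different entities. We call such a set a **CL-set**. In both examples the CL-sets are disjoint.

Davidson and Ravi [7] showed that CL-constraints can stop an agglomerative algorithm prematurely. To see how serious this is, take $c$ locations. For every two locations, put one new point at each and cannot-link these two points. There are $n=c(c-1)$ points, and two clusters suffice. However, an algorithm that always joins the nearest allowed pair first collapses each location. It is then stuck with $c>\sqrt n$ clusters. Section 3.4 of [7] leaves open how to cluster when such **dead-ends** can occur.

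One can avoid dead-ends by fixing a smallest feasible clustering in advance and joining only within its clusters. But a careless choice scatters each natural group over many of those clusters, which spoils the lower levels. The real problem is to choose the top of the dendrogram so that all levels remain good.

We call a dendrogram **$(\alpha,\beta)$-competitive** if, for every feasible $k$, it has a level with at most $\alpha k$ clusters whose cost is at most $\beta$ times that of the best feasible $k$-clustering. The cost of a clustering is its largest cluster diameter. A dendrogram is **complete** if it reaches the smallest feasible number of clusters, that is, if it has no dead-end. Table 1 gives the best possible $\alpha$.

| CL-constraints | Dead-ends tolerated | Complete dendrogram |
|---|---|---|
| None | $1$ [5, 6] | $1$ [5, 6] |
| Disjoint CL-sets | $\Theta(\log n)$ | $\Theta(\log^2 n)$ |
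| Chordal constraint graph | $\Theta(\log n)$ | $\Theta(n^{1/2})$ |
| Arbitrary | $\Theta(n^{1/3})$ | $\Theta(n^{1/2})$ |

*Table 1: Worst-case optimal $\alpha$ for the diameter objective. The upper bounds hold with $\beta=8$ in bounded doubling dimension and with $\beta=O(\log n)$ in all metrics. The lower bounds hold on the line for every $\beta$. The logarithmic upper bounds are achieved in expected polynomial time. Those in the last row are existence results.*

Section 2 reviews earlier work. Section 3 presents the algorithm, and Section 4 extends it to $k$-median and $k$-means. Section 5 gives the lower bounds and treats arbitrary constraints. The longest lower-bound proof appears in the Appendix.

## 2 Previous work and contributions of this paper

Without constraints, Charikar et al. [5] and Dasgupta and Long [6] construct $(1,8)$-competitive dendrograms. Arutyunova and Röglin [1] show that the best possible $\beta$ for $\alpha=1$ is $3+2\sqrt2$. The general method of Lin et al. [16] merges the clusters of a good fine solution so as to imitate a good coarse one. CL-constraints may forbid exactly those merges.

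For a single value of $k$, deciding feasibility under arbitrary CL-constraints is NP-complete (see [7]). Disjoint CL-sets are the standard tractable case, also known as chromatic clustering [8]. For this case Guo et al. [11] give a 2-approximation for $k$-center; see also [13]. Solutions obtained for different $k$ need not be nested.

In the hierarchical setting, Klein et al. [14] encode constraints in the distance matrix. The remedy for dead-ends described in the survey [10] is to allow constraints to be violated. Chatziafratis et al. [4] prove approximation guarantees under triplet constraints, for a different kind of objective. We know of no earlier guarantee for all levels of a dendrogram under hard CL-constraints.

This paper makes three contributions.

1. We prove a coloring result for disjoint CL-sets (Lemma 3.4). Given any laminar family of regions, there is a feasible coloring with the minimum number of colors in which every region receives only $O(\log^2 n)$ times as many colors as it needs by itself.
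2. We use this result, and a variant for overlapping sets, to build competitive dendrograms.
3. We prove matching lower bounds, which need no complexity assumption. In particular, for disjoint CL-sets, insisting on a complete dendrogram costs exactly one more logarithmic factor.

Several of our tools are borrowed. Lemma 3.1 is the augmentation procedure of [11]. Lemma 3.2 uses region growing [3, 15] and nested nets as in [5, 6]. Coloring from short random lists is the idea of palette sparsification [2], although our lists must be strongly correlated. The union bound over Hall violators goes back to Erdős and Rényi [9]. The estimates in Lemmas 3.4 and A.1 follow the ideas behind Lyons' capacity bounds for percolation on trees [18]. Section 4 uses the filtering of Lin and Vitter [17].

## 3 Building competitive dendrograms under CL-constraints

### 3.1 Overview

The algorithm, shown in Figure 1, first divides the points into nested cells of small diameter. It then colors the points so that cannot-linked points get different colors and each cell receives few colors. Finally it joins points of the same color, cell by cell.

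> **CompetitiveAgglomerative**
>
> **Input:** Points $S$, distances $d$, and a list of CL-sets.
>
> **Output:** A dendrogram that satisfies all constraints.
>
> 1. Compute nested partitions $\mathcal B(r)$, $r\ge0$, of $S$ into cells (Lemma 3.2).
> 2. Color the points, using Lemma 3.4 for disjoint CL-sets or Lemma 3.5 for overlapping ones.
> 3. Start with singleton clusters. **For** each distinct $\mathcal B(r)$, from finest to coarsest: **while** two clusters have the same color and lie in the same cell, join the closest such pair under any linkage.
> 4. Perform any remaining feasible joins.

*Figure 1: Agglomerative clustering guided by cells and colors.*

### 3.2 Definitions and terminology

The input is a set $S$ of $n\ge2$ points in a metric space with distance $d$. Different points may share a location. We write $\operatorname{Ball}(x,\rho)$ for the set of points within distance $\rho$ of $x$. The **doubling dimension** is at most $D$ if every ball can be covered by $2^D$ balls of half its radius. Polynomial time means polynomial in the bit length of the input.

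The constraints are a list of nonempty CL-sets. An ordinary CL-constraint is a set of size two. By adding singletons we assume that every point is in some CL-set. Two different points **conflict** if they share a CL-set. A clustering or coloring is **feasible** if it separates all conflicting pairs. For $B\subseteq S$, define

$$w(B)=\max\{|B\cap F| : F\text{ is a CL-set}\},\qquad \omega=w(S).$$

Let $k_{\min}$ be the least number of clusters in a feasible clustering. For disjoint CL-sets, $k_{\min}=\omega$. For $k\ge k_{\min}$, let $\mathrm{OPT}_k$ be the least cost of a feasible clustering with at most $k$ clusters.

**Definition 3.1** *A **dendrogram** is a sequence of feasible clusterings, called levels. It starts with singletons, joins two clusters at each step, and ends when no feasible join remains. It is **complete** if the last level has $k_{\min}$ clusters. It is **$(\alpha,\beta)$-competitive** if, for every $k\ge k_{\min}$, some level has at most $\alpha k$ clusters and cost at most $\beta\cdot\mathrm{OPT}_k$.*

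Refinements of feasible clusterings are feasible. Hence every chain of nested feasible clusterings occurs among the levels of some dendrogram.

For the diameter objective, ML-constraints can be handled by contracting their components, as in [7, 11]. The distance between two components is the largest distance between their points, and this obeys the triangle inequality. The original cost is the maximum of the contracted cost and the largest component diameter, so competitiveness carries over. Our hypotheses then refer to the contracted instance.

**Definition 3.2** *The CL-sets have **overlap** $f\ge1$ with respect to an ordering of $S$ if, for every point $p$, the earlier points that conflict with $p$ are covered by at most $f$ CL-sets.*

If every point lies in at most $f$ CL-sets, any ordering works. If the graph of conflicts is chordal, we list its maximal cliques as the CL-sets and reverse a perfect elimination ordering. This gives $f=1$ in polynomial time.

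Call a pair $(\lambda,\beta)$ **admissible** for an instance in either of the following cases:

- $\beta\ge16$ and $\lambda=n^{192/\beta}$;
- $\beta=8$ and $\lambda=8^D$, where $D$ bounds the doubling dimension.

Thus $\lambda=O(1)$ in bounded doubling dimension, and also in every metric once $\beta=\Theta(\log n)$.

**Theorem 3.1** *Let $(\lambda,\beta)$ be admissible. The following can be computed in expected polynomial time, with the guarantees holding on every output.*

*(a) For disjoint CL-sets, a complete dendrogram that is $(O(\lambda\log^2n),\beta)$-competitive.*

*(b) Given an ordering with overlap $f$, a dendrogram, not necessarily complete, that is $(O(\lambda f\log n),\beta)$-competitive.*

### 3.3 Constructing the cells

A set of points is **$r$-separated** if every two of its points conflict or are more than $r$ apart. Let $\sigma(r)$ be the largest size of such a set. The function $\sigma$ is nonincreasing and at least $\omega$. Moreover,

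$$\sigma(\mathrm{OPT}_k)\le k, \tag{1}$$

because a feasible cluster of diameter at most $r$ contains at most one point of an $r$-separated set.

**Lemma 3.1** (after [11]) *For each $r\ge0$, one can find in polynomial time an $r$-separated set $Z$ such that every CL-set has an injection into $Z$ that moves each point a distance at most $r$.*

**Proof:** Start with $Z=\emptyset$. Suppose some CL-set has no such injection. By Hall's theorem, a matching algorithm finds a subset $A$ of it with $|N(A)|<|A|$, where $N(A)$ consists of the points of $Z$ within distance $r$ of $A$. The set $(Z\setminus N(A))\cup A$ is $r$-separated and larger than $Z$. Replace $Z$ by it. This happens at most $n$ times. ■

**Lemma 3.2** *For admissible $(\lambda,\beta)$, one can compute in polynomial time partitions $\mathcal B(r)$ of $S$, for $r\ge0$, such that:*

*(i) $\mathcal B(r)$ refines $\mathcal B(r')$ whenever $r\le r'$;*

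*(ii) every cell of $\mathcal B(r)$ has diameter at most $\beta r$;*

*(iii) $\sum_{B\in\mathcal B(r)}w(B)\le\lambda\,\sigma(r)$.*

**Proof:** Let $r_0$ be the diameter of $S$. If $r_0=0$, take $\mathcal B(r)=\{S\}$ for all $r$. Otherwise put $r_i=r_0/2^i$, and let $I$ be the first index for which $\beta r_I$ is below the smallest positive distance. Let $Z_i$ be the set given by Lemma 3.1 for $r_i$, and define

$$\nu_i(X)=|\{z\in Z_i : z\text{ is within distance }r_i\text{ of some point of }X\}|.$$

By Lemma 3.1, $1\le w(X)\le\nu_i(X)\le n$ for nonempty $X$.

We will construct successively finer partitions $\mathcal B_0=\{S\},\mathcal B_1,\dots,\mathcal B_I$. The cells of $\mathcal B_i$ will have diameter at most $\beta r_i/2$ and satisfy

$$\sum_{B\in\mathcal B_i}\nu_i(B)\le\lambda|Z_i|. \tag{2}$$

This suffices. For $r>r_0$, take $\mathcal B(r)=\{S\}$. For $r\le r_0$, take $\mathcal B(r)=\mathcal B_i$, where $i\le I$ is largest with $r_i\ge r$. Property (ii) holds because either $r>r_i/2$, or $i=I$ and all cells have diameter zero. Property (iii) follows from (2) and $|Z_i|\le\sigma(r_i)\le\sigma(r)$.

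*Doubling metrics.* Set $N_{I+1}=S$. For $i=I,\dots,0$, let $N_i$ be a maximal subset of $N_{i+1}$ whose pairwise distances exceed $r_i$. Attach each point of $N_{i+1}$ to a nearest point of $N_i$, which is within distance $r_i$.

A cell of $\mathcal B_i$ consists of the points whose chain of attachments leads to a given $y\in N_i$. These points are within $2r_i$ of $y$, so the diameter is at most $4r_i$. If $z$ is within $r_i$ of the cell, then $y\in\operatorname{Ball}(z,3r_i)$. This ball is covered by $8^D$ balls of radius $3r_i/8$, each containing at most one point of $N_i$. Hence (2) holds.

*General metrics.* We obtain $\mathcal B_i$ by splitting each cell $B$ of $\mathcal B_{i-1}$, while controlling the effect on every scale $j\ge i$. Let $R$ be the part of $B$ not yet assigned, and pick $x\in R$. Write $X_\rho=R\cap\operatorname{Ball}(x,\rho)$. For $\rho\in[2r_i,\beta r_i/4]$ and $i\le j\le I$, put

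$$g_j(\rho)=\ln\nu_j(X_\rho)-\ln\nu_j(X_{\rho-2r_j})\ge0.$$

The function $\rho\mapsto\ln\nu_j(X_\rho)$ is nondecreasing with values in $[0,\ln n]$. So the integral of $g_j$ over the interval is at most $2r_j\ln n$. The interval has length at least $\beta r_i/8$. Therefore the average of $\sum_{j\ge i}(3/2)^{j-i}g_j$ is less than

$$\frac{16\ln n}{\beta}\sum_{t\ge0}(3/4)^t=\frac{64\ln n}{\beta}.$$

This weighted sum is a step function with polynomially many steps. By scanning them we find one $\rho$ such that, for all $j\ge i$,

$$g_j(\rho)\le\eta_{j-i},\qquad\text{where }\eta_t=\frac{64\ln n}{\beta}(2/3)^t.$$

Make $X_\rho$ a cell, remove it from $R$, and repeat. Each cell has diameter at most $\beta r_i/2$.

By the triangle inequality, a point $z$ counted by $\nu_j(X_{\rho-2r_j})$ is not counted by $\nu_j(R\setminus X_\rho)$. Thus

$$\nu_j(X_\rho)\le e^{\eta_{j-i}}\bigl(\nu_j(R)-\nu_j(R\setminus X_\rho)\bigr).$$

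Summed over the cells cut from $B$, the right side telescopes to $e^{\eta_{j-i}}\nu_j(B)$. Applying this for $i=1,\dots,j$ gives

$$\sum_{B\in\mathcal B_j}\nu_j(B)\le\exp\Bigl(\sum_{t\ge0}\eta_t\Bigr)|Z_j|=n^{192/\beta}|Z_j|. \qquad ■$$

### 3.4 Coloring the points

The cells form a **laminar** family $\mathcal L$: any two are nested or disjoint. The results of this subsection hold for every laminar family of nonempty subsets of $S$. After adding $S$ and all singletons, we view $\mathcal L$ as a rooted tree with fewer than $2n$ nodes. Let $p\vee p'$ be its smallest member containing both $p$ and $p'$, and put $H=1+\frac12+\dots+\frac1\omega$.

**Lemma 3.3** *If $A$ is contained in a CL-set and $p\in S$, then $\sum_{p'\in A}1/w(p\vee p')\le H$.*

**Proof:** The sets $p\vee p'$ form a chain. Order $A$ so that these sets are nondecreasing. The $j$-th set contains the first $j$ points of $A$, so its $w$-value is at least $j$. ■

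We distribute colors by percolation. Choose numbers $q_B\in(0,1]$ that are nonincreasing down the tree, with $q_S=1$. Independently for each color and each tree edge, open the edge from $B'$ to its child $B$ with probability $q_B/q_{B'}$. A color **reaches** $B$ if the whole path from the root to $B$ is open for it. This has probability $q_B$. A color reaches both points $p$ and $p'$ with probability $q_{\{p\}}q_{\{p'\}}/q_{p\vee p'}$.

Each point will receive a color that reaches it. Consequently, every color used in $B$ reaches $B$.

We use the following standard inequalities [12, Chapter 2].

- *Chernoff.* For binomial $Y$, we have $\Pr[Y\ge2\mu]\le e^{-\mu/3}$ if $\mathbb EY\le\mu$, and $\Pr[Y\le\mu/2]\le e^{-\mu/8}$ if $\mathbb EY\ge\mu$.
- *Janson.* Select elements of a finite set independently, and let $E_i$ be the event that all elements of a nonempty subset $U_i$ are selected. Put $\mu=\sum_i\Pr[E_i]$. Let $\bar\Delta$ be the sum of $\Pr[E_i\cap E_j]$ over ordered pairs with $U_i\cap U_j\ne\emptyset$, including $i=j$. Then the probability that no $E_i$ occurs is at most $\exp(-\mu^2/\bar\Delta)$.

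**Lemma 3.4** *Suppose the CL-sets are disjoint, and let $a=\lceil10H\ln n\rceil$. In expected polynomial time one can find a feasible coloring with exactly $\omega$ colors in which every $B\in\mathcal L$ receives at most $2a\,w(B)$ colors.*

**Proof:** If $a\ge\omega$, any feasible $\omega$-coloring works. Otherwise $n>a\ge7$. Percolate $\omega$ colors with

$$q_B=\min\{1,\;a\,w(B)/\omega\}.$$

The number of colors reaching $B$ is binomial with mean at most $a\,w(B)$. It exceeds $2a\,w(B)$ with probability at most $e^{-a/3}\le n^{-3}$.

Fix a color and a set $A$ of $t\ge1$ points from one CL-set. Apply Janson's inequality to the events that the color reaches $p$, for $p\in A$. The ground set consists of the edges whose opening probability is below one. We have $\mu=ta/\omega$. The paths to $p$ and $p'$ share such an edge only if $q_{p\vee p'}<1$. In that case both are open with probability $(a/\omega)/w(p\vee p')$. Lemma 3.3 gives $\bar\Delta\le\mu H$, and hence

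$$\Pr[\text{the color reaches no point of }A]\le e^{-\mu/H}\le n^{-10t/\omega}.$$

Suppose the points of a CL-set $F$ cannot be matched to distinct colors that reach them. By Hall's theorem there are, for some $t$, a set of $t$ points of $F$ and $\omega-t+1$ colors that reach none of them. Let $v=\min\{t,\omega-t+1\}\ge1$, so that $t(\omega-t+1)\ge v\omega/2$. The colors are independent. So for fixed $F$ and $t$ this event has probability at most

$$\binom\omega t\binom\omega{t-1}n^{-10t(\omega-t+1)/\omega}\le n^{2v}\,n^{-5v}\le n^{-3}.$$

There are $n$ pairs $(F,t)$. With probability at least $1-3/n^2$, all matchings exist and no $B$ is reached by more than $2a\,w(B)$ colors. Since the CL-sets are disjoint, the matchings together form a feasible coloring, and a largest CL-set uses all $\omega$ colors. Success can be checked in polynomial time, so we repeat until it occurs. ■

If more colors are allowed, we can save a logarithmic factor and also handle overlapping sets.

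**Lemma 3.5** *Given an ordering with overlap $f$, let $\ell=2\lceil6(fH+\ln n)\rceil$. In expected polynomial time one can find a feasible coloring in which every $B\in\mathcal L$ receives at most $8\ell\,w(B)$ colors.*

**Proof:** Percolate $4\ell\omega$ colors with $q_B=w(B)/\omega$. More than $8\ell\,w(B)$ colors reach $B$ with probability at most $e^{-4\ell/3}\le n^{-16}$.

Let $C(p)$ be the set of earlier points that conflict with $p$. Given that a color reaches $p$, it reaches $p'$ with probability $1/w(p\vee p')$. By Lemma 3.3, it then reaches at most $fH$ points of $C(p)$ in expectation.

Call a color *good* for $p$ if it reaches $p$ and at most $2fH$ points of $C(p)$. By Markov's inequality, this has probability at least $1/(2\omega)$. The number of good colors is binomial with mean at least $2\ell$. It is below $\ell$ with probability at most $e^{-\ell/4}\le n^{-3}$.

Suppose none of these failures occurs, and fix a list $L(p)$ of exactly $\ell$ good colors for each $p$. Process the points in order. Point $p$ chooses uniformly among the colors in $L(p)$ not used on $C(p)$. If fewer than $\ell/2$ such colors remain, the process aborts and no further colors are chosen.

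Let $Y_p$ count the points of $C(p)$ that choose a color in $L(p)$. Whatever the history, a point $p'$ does so with probability at most $\theta_{p'}=2|L(p)\cap L(p')|/\ell$. Since the colors in $L(p)$ are good for $p$, we have $\sum_{p'\in C(p)}\theta_{p'}\le4fH$. Successive conditioning gives

$$\mathbb E\,2^{Y_p}\le\prod_{p'\in C(p)}(1+\theta_{p'})\le e^{4fH}.$$

An abort at $p$ requires $Y_p>\ell/2$, which has probability at most $e^{4fH}2^{-\ell/2}\le n^{-4}$. The total failure probability is at most $2n^{-15}+n^{-2}+n^{-3}<1/2$. Again we repeat until success. ■

### 3.5 Proof of Theorem 3.1

Take the cells of Lemma 3.2. Color the points by Lemma 3.4 for part (a), and by Lemma 3.5 for part (b). Each cell $B$ receives at most $c\,w(B)$ colors, where $c=O(\log^2n)$ or $c=O(f\log n)$, respectively.

Let $\mathcal P(r)$ consist of the nonempty intersections of cells of $\mathcal B(r)$ with color classes. These clusterings are feasible and nested, and the algorithm of Figure 1 passes through all of them. For $r=\mathrm{OPT}_k$, the cost of $\mathcal P(r)$ is at most $\beta\cdot\mathrm{OPT}_k$. By Lemma 3.2 and (1),

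$$|\mathcal P(r)|\le c\sum_{B\in\mathcal B(r)}w(B)\le c\lambda k.$$

For large $r$, the clusters of $\mathcal P(r)$ are the color classes. In part (a) there are $\omega=k_{\min}$ of them, so the dendrogram is complete. ■

## 4 Extending the algorithm to $k$-median and $k$-means

In this section the cost of a clustering is

$$\sum_{\text{clusters }K}\ \min_{z\in S}\sum_{p\in K}d(p,z)^s,$$

where $s=1$ for $k$-median and $s=2$ for $k$-means. For sums, different points can afford very different distances. We divide the points into $O(\log n)$ classes, each of which can be treated as a diameter problem at every level.

**Theorem 4.1** *Suppose the CL-sets are disjoint, $(\lambda,\beta)$ is admissible, and $s\in\{1,2\}$. In expected polynomial time one can compute a complete dendrogram that is $(O(\lambda\log^3n),\,O(\beta^s\log n))$-competitive for the above cost.*

**Proof:** Put $k_j=2^j\omega$ for $0\le j\le J$, where $J$ is least with $k_J\ge n$. Let $\Lambda_j$ be the minimum of $\sum_{p,z}x_{pz}d(p,z)^s$ over nonnegative $x,y$ satisfying

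$$\sum_zx_{pz}=1\ \ (\text{all }p),\qquad\sum_{p\in F}x_{pz}\le y_z\ \ (\text{all }z\text{ and CL-sets }F),\qquad\sum_zy_z\le k_j.$$

A feasible clustering with at most $k_j$ clusters gives a solution in which $y_z$ counts the clusters centered at $z$. Thus $\Lambda_j$ is at most the optimal cost for any feasible $k\le k_j$. Also $\Lambda_0\ge\dots\ge\Lambda_J=0$.

Fix an optimal solution for each $j$, and let $c_j(p)=\sum_zx_{pz}d(p,z)^s$. Define $u(p)$ by rounding

$$\frac1n+\sum_{j:\Lambda_j>0}\frac{c_j(p)}{\Lambda_j}$$

up to an integer power of two. Then $c_j(p)\le u(p)\Lambda_j$ for all $j$, and $\sum_pu(p)\le2(J+1)$. There are $O(\log n)$ nonempty classes $S_u=\{p:u(p)=u\}$.

Apply Lemma 3.2 to each class, with the CL-sets restricted to it, and call the partitions $\mathcal B_u(r)$. The packing bound used in the doubling case also holds for subsets of $S$, so the same $\lambda$ applies. The cells of all classes form one laminar family, which we color by Lemma 3.4.

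Put $\rho_{uj}=(2u\Lambda_j)^{1/s}$. Let $\mathcal P_j$ consist of the nonempty intersections of color classes with the cells of $\mathcal B_u(2\rho_{uj})$, over all $u$. These clusterings are nested and refine the $\omega$-coloring. So they all occur in one complete dendrogram.

To count clusters, fix $u$ and $j$, and write $\rho=\rho_{uj}$. By Markov's inequality, each $p\in S_u$ has at least half of its assignment $x_{p\cdot}$ within distance $\rho$. Let $Z\subseteq S_u$ be $2\rho$-separated. The points of $Z$ within distance $\rho$ of a given $z$ conflict pairwise, so by disjointness they lie in one CL-set. Therefore $|Z|/2\le\sum_zy_z\le k_j$. It follows that each class contributes $O(\lambda k_j\log^2n)$ clusters to $\mathcal P_j$.

Centering each cluster at one of its points bounds the cost of $\mathcal P_j$ by

$$\sum_p(2\beta\rho_{u(p)j})^s\le4(J+1)(2\beta)^s\Lambda_j.$$

For $\omega\le k\le n$, use the least $j$ with $k_j\ge k$; then $k_j\le2k$. For $k>n$, use the singleton level. ■

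## 5 Limits on constrained dendrograms

### 5.1 Overview

We return to the diameter objective. Section 5.2 shows that both logarithmic factors in Theorem 3.1 are optimal, already for disjoint CL-sets. Section 5.3 shows that a factor of the form $n^{\Theta(1/\beta)}$ is unavoidable in general metrics. Section 5.4 completes Table 1.

Adding unconstrained duplicates of a point changes neither $k_{\min}$ nor any $\mathrm{OPT}_k$. Deleting them from a dendrogram preserves competitiveness and completeness. It therefore suffices to construct instances with *at most* $n$ points.

### 5.2 The cost of avoiding dead-ends

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. For every $\beta\ge1$ and every sufficiently large $n$, there are $n$ points on the line with disjoint CL-sets such that:*

*(a) every complete $(\alpha,\beta)$-competitive dendrogram has $\alpha\ge c\log^2n$;*

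*(b) every $(\alpha,\beta)$-competitive dendrogram has $\alpha\ge c\log n$.*

The proof is given in the Appendix. Its idea is that each final cluster of a complete dendrogram must meet every CL-set of size $\omega$. For suitably random CL-sets, this forces each final cluster to spread over many regions at many scales.

### 5.3 The trade-off in general metrics

**Theorem 5.2** *For every $\beta\ge1$ and $n\ge2$, there is an $n$-point instance with disjoint CL-sets on which every $(\alpha,\beta)$-competitive dendrogram has $\alpha\ge\frac16n^{1/(5700\beta)}$.*

Thus polylogarithmic $\alpha$ requires $\beta=\Omega(\log n/\log\log n)$. By Theorem 3.1, this order of $\beta$ also suffices for disjoint CL-sets.

**Proof:** Put $t=\lfloor\log_2n/(1026\beta)\rfloor$. If $t=0$, the claim follows from $\alpha\ge1$. Otherwise let $m=\lceil512\beta t\rceil$.

A random square matrix over $\mathbb F_2$ is invertible with probability greater than $1/4$. Hence there is a $t\times m$ matrix $Q$ for which the family $\mathcal T$ of linearly independent $t$-sets of columns has size at least $\frac14\binom mt$.

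For each $u\in\mathbb F_2^m$ and $T\in\mathcal T$, create a point $(u,T)$ at location $u$ in the Hamming metric. There are at most $4^m\le n$ points. A CL-set consists of all points with a given $T$ and a given restriction $u|_T$. These sets are disjoint and have size $\omega=2^{m-t}$.

Grouping by location is feasible, so $\mathrm{OPT}_{2^m}=0$. Next, assign $(u,T)$ to the unique vector of $\ker Q$ that agrees with $u$ outside $T$. Two points of one CL-set differ outside $T$ and so receive different vectors. Hence $\mathrm{OPT}_\omega\le2t$.

A competitive dendrogram therefore has a level $\mathcal P$ with at most $\alpha2^{m-t}$ clusters, each of diameter at most $2\beta t\le m/256$. It also has a level $\mathcal P'$ of cost zero with at most $\alpha2^m$ clusters. We may assume that $\mathcal P'$ refines $\mathcal P$, since otherwise we can take $\mathcal P'=\mathcal P$.

For each $K\in\mathcal P$, let $v_K$ be the location of one of its points. Call $(u,T)\in K$ *far* if $u$ and $v_K$ differ in more than $t/4$ coordinates of $T$.

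A cluster of $\mathcal P'$ has a single location $u$ and lies in a single $K$. The vectors $u$ and $v_K$ differ in at most $m/256$ coordinates. The fraction of $t$-sets containing more than $t/4$ of these is at most $2^t\,256^{-t/4}=2^{-t}$. So the cluster has at most $4\cdot2^{-t}|\mathcal T|$ far points.

Now fix $K$ and $T$. By feasibility, the points $(u,T)\in K$ have distinct restrictions $u|_T$. For those that are not far, the restrictions lie in a Hamming ball of radius $t/4$ in $\mathbb F_2^t$. This ball has at most $2^{0.82t}$ elements, because the binary entropy of $1/4$ is below $0.82$.

Counting all points gives

$$2^m|\mathcal T|\le\alpha2^m\cdot4\cdot2^{-t}|\mathcal T|+\alpha2^{m-t}\,2^{0.82t}|\mathcal T|.$$

Thus $\alpha\ge2^{0.18t}/5\ge\frac16n^{1/(5700\beta)}$. ■

### 5.4 Arbitrary CL-constraints

**Theorem 5.3** *(a) Every instance has a complete $(\sqrt n,8)$-competitive dendrogram. It also has a $(2n^{1/3},8)$-competitive dendrogram, which need not be complete.*

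*(b) Both values of $\alpha$ are optimal up to constant factors, for every $\beta$ and even on the line. The lower bound for complete dendrograms holds with a chordal constraint graph.*

**Proof:** (a) The construction from the sets $N_i$ in Lemma 3.2 can be carried out in any metric. It gives nested partitions $\mathcal B(r)$ whose cells have diameter at most $8r$ and correspond to points more than $r$ apart. Thus $|\mathcal B(\mathrm{OPT}_k)|\le k$.

Intersecting these cells with a feasible $k_{\min}$-clustering gives a complete $(k_{\min},8)$-competitive dendrogram. Its singleton level also makes it $(n/k_{\min},8)$-competitive. This proves the first claim, and the second when $k_{\min}\le n^{1/3}$.

If $k_{\min}>n^{1/3}$, put $k^*=\max\{k_{\min},\lceil n^{2/3}\rceil\}$ and take any dendrogram through an optimal clustering for $k^*$. For $k_{\min}\le k\le k^*$, that level has at most $2n^{1/3}k$ clusters and cost at most $\mathrm{OPT}_k$. For $k>k^*$, the singleton level has $n\le n^{1/3}k$ clusters.

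(b) For $c\ge2$, take points $0,\dots,c(c+1)-1$ and place point $i$ at position $i\bmod(c+1)$. Every $c$ consecutive integers form a CL-set, so the constraint graph is an interval graph. We have $k_{\min}=c$, and the only feasible $c$-clustering groups the points by residue modulo $c$. Grouping by position shows that $\mathrm{OPT}_{c+1}=0$.

By the Chinese remainder theorem, no two points share both position and residue modulo $c$. The only level of cost zero in a complete dendrogram is therefore the singleton level. Hence $\alpha\ge c=\Omega(\sqrt n)$.

For the other bound, take points $(u,a)$ with $1\le u\le c^2$ and $1\le a\le c$, placed at position $u$. Two points conflict if they differ in both coordinates. Grouping by $a$ gives $k_{\min}\le c$, so the last level of a competitive dendrogram has at most $\alpha c$ clusters. Grouping by $u$ gives $\mathrm{OPT}_{c^2}=0$.

A feasible cluster with two points at one position has no point elsewhere. So at least $c^2-\alpha c$ positions have their $c$ points in different clusters at every level. A level of cost zero with at most $\alpha c^2$ clusters then requires $c(c^2-\alpha c)\le\alpha c^2$. Hence $\alpha\ge c/2=\Omega(n^{1/3})$. ■

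## 6 Conclusions

For disjoint CL-sets, dead-ends can be avoided in expected polynomial time while keeping a polylogarithmic guarantee at every level. The method is to choose the final clusters first, by a coloring that respects all distance scales. For the diameter objective, with $\beta$ as in Table 1, the best overhead in the number of clusters is $\Theta(\log^2n)$. It falls to $\Theta(\log n)$ if dead-ends are tolerated. For arbitrary CL-constraints the overhead is polynomial, whatever the running time.

Some questions remain. We have not shown that the bounds for $k$-median and $k$-means are tight. We do not know a deterministic polynomial-time version of Lemma 3.4. We have also not treated the $\epsilon$-constraint of [7], optimized constants, or evaluated the algorithm experimentally.

## Appendix A

### Proof of Theorem 5.1

Fix $h\ge1$ and take a forest of $4h$ complete ternary trees of height $h$, with roots at depth $0$. It has $m=4h3^h$ leaves.

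A *descent* from a node selects two of its three children uniformly at random, and continues independently from both until it reaches the leaves. A *sample* is the set of leaves reached by descents from a uniformly chosen set of $2h$ roots. Every sample has $\omega=2h2^h$ leaves, of which at most $2^{h-i}$ lie below any node of depth $i$.

For a set $X$ of leaves, let $n_i(X)$ be the number of depth-$i$ nodes whose subtree meets $X$. Put

$$z_i(X)=(2/3)^in_i(X),\qquad W(X)=\sum_{i=1}^hz_i(X).$$

**Lemma A.1** *If descents are run from all $4h$ roots, the expected number that reach $X$ is at most $16W(X)/h^2$.*

**Proof:** Assume $X\ne\emptyset$. Let $\pi(v)$ be the probability that a descent from $v$ reaches $X$. If the children of $v$ have values $\pi_1,\pi_2,\pi_3$, then

$$\pi(v)=\frac23\sum_j\pi_j-\frac13\sum_{j<l}\pi_j\pi_l.$$

Define $g=\pi+\frac38\pi^2$ at each node, and note that $g^2\le2\pi^2$. When we substitute $\pi(v)^2\le\frac49(\sum_j\pi_j)^2$ into $g(v)$, the cross terms cancel. This leaves

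$$g(v)\le\frac23\sum_j\Bigl(\pi_j+\frac{\pi_j^2}4\Bigr)=\frac23\sum_j\Bigl(g_j-\frac{\pi_j^2}8\Bigr)\le\frac23\sum_j\Bigl(g_j-\frac{g_j^2}{16}\Bigr).$$

Let $G_i=(2/3)^i\sum_{\operatorname{depth}(v)=i}g(v)$, which is positive. Exactly $n_i(X)$ terms of this sum are nonzero. The Cauchy–Schwarz inequality therefore gives

$$G_{i-1}\le G_i-\frac{G_i^2}{16z_i(X)},\qquad\text{and so}\qquad\frac1{G_{i-1}}-\frac1{G_i}\ge\frac1{16z_i(X)}.$$

Sum over $i=1,\dots,h$ and apply Cauchy–Schwarz again to get $1/G_0\ge h^2/(16W(X))$. The required expectation is at most $G_0$. ■

**Lemma A.2** *There is a list of $N=16h^39^h$ samples with the following properties.*

*(i) Every leaf set $X$ with $W(X)\le h^3/32$ is disjoint from some sample in the list.*

*(ii) If $K\le h\omega$ and the leaf sets $X_1,\dots,X_K$ satisfy $\sum_jW(X_j)\le\omega h^2/32$, then some sample in the list meets fewer than $\omega$ of them.*

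**Proof:** Draw $N$ independent samples.

For (i), fix $X$. Generate a sample by first running all $4h$ descents and then choosing the roots. By Lemma A.1 and Markov's inequality, with probability at least $1/2$ at most $h$ descents reach $X$. In that case the chosen roots avoid all of those descents with probability at least

$$\prod_{j=0}^{h-1}\frac{2h-j}{4h-j}\ge3^{-h}.$$

So a sample misses $X$ with probability at least $3^{-h}/2$. A union bound over all $X$ shows that (i) fails with probability at most $2^m\exp(-N3^{-h}/2)\le2^me^{-2m}<1/4$.

For (ii), fix the sets $X_j$. By Lemma A.1, a sample meets at most $\omega/2$ of them in expectation. It therefore meets fewer than $\omega$ with probability at least $1/2$. After padding with empty sets, there are at most $2^{mh\omega}=2^{8h^36^h}\le2^{N/2}$ collections to consider. So (ii) fails with probability at most $2^{-N/2}<1/4$. ■

**The instance.** Label each leaf by its path $(a_0,\dots,a_h)$, where $0\le a_0<4h$ and $a_i\in\{0,1,2\}$ for $i\ge1$. With $M=2\beta+4$, place the leaf at position $\sum_ia_iM^{-i}$ on the line. Put $\delta_i=2M^{-i}/(M-1)$. Leaves below the same depth-$i$ node are within distance $\delta_i$. Leaves below different depth-$i$ nodes are at distance at least

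$$M^{-i}\,\frac{M-3}{M-1}>\beta\delta_i.$$

For each sample in the list of Lemma A.2, create one point at each of its leaves, and make these points a CL-set. The CL-sets are disjoint, $k_{\min}=\omega$, and there are $N\omega=32h^418^h$ points. Choose the largest $h$ for which this number is at most $n$. Then $h=\Theta(\log n)$.

**Consequences of competitiveness.** The points below a depth-$i$ node can be feasibly divided into at most $2^{h-i}$ clusters. Hence $\mathrm{OPT}_{k_i}\le\delta_i$ for

$$k_i=4h\,3^i\,2^{h-i}=2\omega(3/2)^i.$$

Consider an $(\alpha,\beta)$-competitive dendrogram. Let $X_1,\dots,X_K$ be the sets of leaves occupied by the clusters of its last level. Competitiveness at $k=\omega$ gives $K\le\alpha\omega$. Feasibility implies that every sample in the list meets at least $\omega$ of the sets $X_j$.

For each $i$, some level has at most $\alpha k_i$ clusters of diameter at most $\beta\delta_i$. Each of these clusters lies below a single depth-$i$ node, and the level refines the last level. Therefore $\sum_jn_i(X_j)\le\alpha k_i$. Multiplying by $(2/3)^i$ and summing over $i=1,\dots,h$ gives

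$$\sum_{j=1}^KW(X_j)\le2\alpha\omega h. \tag{3}$$

**Part (a).** If the dendrogram is complete, then $K=\omega$, so every $X_j$ meets every sample in the list. By (3), some $X_j$ has $W(X_j)\le2\alpha h$. Lemma A.2(i) forces $2\alpha h>h^3/32$, that is, $\alpha>h^2/64$.

**Part (b).** If $\alpha\le h/64$, then $K\le h\omega$, and (3) gives $\sum_jW(X_j)\le\omega h^2/32$. By Lemma A.2(ii), some sample meets fewer than $\omega$ of the sets $X_j$, which contradicts feasibility. Hence $\alpha>h/64$. ■
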